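# Sharp Mixing Conditions for Sieve Inference on Regular and Irregular Functionals of Time Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liao and Sun (2014) derive the limit law of plug-in sieve M estimators from an assumed central limit theorem for the sieve score. They also show that temporal dependence drops out of the variance for irregular functionals with suitably localized scores. We keep their local expansion conditions and remove both the assumed limit theorem and the localization. Suppose that pairs of observations have uniformly bounded copula densities and that the strong mixing coefficients are $o(n^{-2})$. Then an estimator with nondegenerate sieve variance is asymptotically standard normal after normalization if and only if its score satisfies Lindeberg's condition. For nested sieves and a bounded, nondegenerate score operator, every irregular functional has the asymptotic variance and law of a sum of independent scores. Over this class of models the rate $o(n^{-2})$ cannot be weakened, and for regular functionals the exact requirement is $O(n^{-2})$. We also find the exact rates for a class of unbounded copula densities and for errors with finitely many conditional moments. When successive observations share lagged variables, we characterize when the dependence drops out, and an additive autoregression shows that it need not.

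*JEL Classification:* C12, C14, C32

*Keywords:* Sieve M Estimation; Irregular Functional; Strong Mixing; Lindeberg Condition; Covariance Inequality; Long Run Variance

## 1 Introduction

In a misspecified time series model the score is usually autocorrelated. Inference on a functional of a sieve estimator then raises two questions. Is the estimator asymptotically normal, and does the autocorrelation enter its variance?

Chen, Liao and Sun (2014, henceforth CLS) study both, extending Chen and Shen (1998) from regular to irregular functionals. Their Theorem 3.1 gives asymptotic normality when the triangular array of sieve scores is assumed to obey a central limit theorem (CLT). Their Theorem 4.1 and Proposition 4.2 show that an irregular functional has the same asymptotic variance as with independent data. The primitive conditions are bounded copula densities for all pairs of observations, a mixing rate, and two restrictions on the $L^1$, $L^2$ and $L^{2+\eta}$ norms of the score. The norm restrictions exclude some simple irregular functionals at every mixing rate. The density bound excludes Gaussian copulas and models with lagged variables, including both examples in CLS.

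Later work on sieve inference for time series has mainly addressed the sieve dimension and uniform inference. Chen and Christensen (2015) allow many series terms when the errors are martingale differences. Luo and Zhou (2026) obtain uniform Bahadur representations under physical dependence conditions. We ask instead how much dependence can be allowed when the shape of the functional is unrestricted.

Our dependence condition has three parameters. An index $r\in[1,2)$ describes the bivariate distributions at lags beyond an integer $p$, and $q\in(2,\infty]$ counts conditional moments of the error. The density condition of CLS is the case $r=1$, $p=0$, $q=\infty$. Put
$$\kappa\equiv\frac{r}{2-r}+\frac{q}{q-2},\tag{1.1}$$
where the second term is one if $q=\infty$. Under this condition, the local expansion conditions of CLS and nondegeneracy of the variance, we prove the following.

First, if the mixing coefficients are $o(n^{-\kappa})$, Lindeberg's condition implies asymptotic normality for every functional. It is also necessary when $p=0$. For a regular functional with a bounded score operator, $O(n^{-\kappa})$ is enough.

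Second, under the rate $o(n^{-\kappa})$, with bivariate densities, nested sieves and a bounded score operator, only the first $p$ autocorrelations enter the variance of any irregular functional. For $p=0$ the estimator behaves in law like a sum of independent scores, whether or not it is asymptotically normal. For $p\ge1$ the remaining terms vanish for all irregular functionals exactly when a certain operator is compact.

Third, neither mixing rate can be replaced by a weaker one. For sieve least squares we also derive the expansion from primitive conditions and justify feasible $t$ tests. We do not try to improve the admissible growth of the sieve dimension.

For kernel estimators, the disappearance of dependence is what Hart (1996) calls whitening by windowing. Special cases of the exponent (1.1) appear in sufficient conditions in that literature; see Robinson (1983), Masry and Fan (1997), Bosq (1998), Bosq, Merlevède and Peligrad (1999) and El Machkouri (2011). Those proofs use the fact that a kernel lives at one scale and has a small $L^1$ norm. A general sieve score has neither property. With second moments only, no strong mixing rate by itself gives a CLT (Herrndorf, 1983; see also Doukhan, Massart and Rio, 1994). The Lindeberg theorems of Utev (1990) and Peligrad (1996) add restrictions on maximal correlations between whole blocks of observations. We add a restriction on pairs only.

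The main new tool is a covariance inequality that holds for all square integrable envelopes at the critical mixing rate. Its proof uses a dyadic (Whitney) decomposition and truncations from real interpolation theory, both standard in analysis. Interpolation between measures of dependence was studied by Bradley, Bryc and Janson (1987). Our passage from the inequality to limit laws adapts the telescoping argument of Rio (1995); see also Neumann and Paparoditis (2008).

Section 2 describes the estimator and two examples. Section 3 treats asymptotic normality. Section 4 treats irregular functionals and the sharpness of the rates. Section 5 gives feasible tests, and Section 6 concludes. Appendix A develops the results on dependent sums, and Appendix B contains the remaining proofs.

**Notation.** The data $\{Z_t\}$ are strictly stationary. We write $\mathcal F_{\le s}\equiv\sigma(Z_j:j\le s)$, $\mathcal F_{\ge t}\equiv\sigma(Z_j:j\ge t)$ and
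$$\alpha_Z(n)\equiv\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:A\in\mathcal F_{\le0},\ B\in\mathcal F_{\ge n}\}.$$
The symbol $\|\cdot\|_s$ denotes the $L^s$ norm of a random variable, or of a function under the law of its argument, and $|\cdot|$ is the Euclidean norm. For complex variables, $\mathrm{Cov}(U,V)\equiv E[UV]-E[U]E[V]$. Positive constants $c$ and $C$ may change from line to line.

## 2 Sieve M Estimation

Let $\alpha_0$ maximize $E[\ell(Z,\alpha)]$ over a subset $\mathcal A$ of a linear space. It may be a pseudo-true value. The estimator $\widehat\alpha_T$ approximately maximizes $T^{-1}\sum_{t=1}^T\ell(Z_t,\alpha)$ over a sieve $\mathcal A_T\subset\mathcal A$. The target is a real number $f(\alpha_0)$.

We use the local geometry of CLS. The differences $\alpha-\alpha_0$ lie in a Hilbert space $(\mathcal V,\langle\cdot,\cdot\rangle)$ whose norm $\|\cdot\|$ measures the curvature of the criterion. Differences of elements of $\mathcal A_T$ span a finite dimensional subspace $\mathcal V_T$. The point of the affine hull of $\mathcal A_T$ closest to $\alpha_0$ is $\alpha_{0,T}$, so $\alpha_{0,T}-\alpha_0\perp\mathcal V_T$. We call the sieves *nested* if $\mathcal V_T\subset\mathcal V_{T+1}$ and $\bigcup_T\mathcal V_T$ is dense in $\mathcal V$.

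Let $\dot f$ be the pathwise derivative of $f$ at $\alpha_0$, assumed linear. Its sieve Riesz representer $v_T^*\in\mathcal V_T$ satisfies $\dot f[v]=\langle v_T^*,v\rangle$ on $\mathcal V_T$. We call $f$ *regular* if $v_T^*$ converges to a nonzero element of $\mathcal V$, and *irregular* if $\|v_T^*\|\to\infty$.

The score $\Delta(Z)[v]$ at $\alpha_0$ is linear in $v$ and has mean zero. We write it as
$$\Delta(Z_t)[v]=e_t\,(Dv)(X_t),\tag{2.1}$$
where $e_t=e(Z_t)$ is real, $X_t=x(Z_t)$ has law $P_X$, and the *score operator* $D$ is linear with values in $L^2(P_X)$. This is no restriction, since one may take $X_t=Z_t$ and $e_t=1$. Define
$$\sigma_T^2\equiv\mathrm{Var}(\Delta(Z)[v_T^*]),\qquad \|v_T^*\|_{sd}^2\equiv\mathrm{Var}\Big(T^{-1/2}\sum_{t=1}^T\Delta(Z_t)[v_T^*]\Big),$$
with $0<\sigma_T<\infty$, and
$$w_T\equiv Dv_T^*/\sigma_T,\qquad g_T(Z_t)\equiv e_tw_T(X_t),\qquad \rho_T(j)\equiv E[g_T(Z_0)g_T(Z_j)].$$

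**Example 2.1 (Sieve least squares).** Let $Z=(Y,X)$, let $\mathcal A=\mathcal V$ be a closed subspace of $L^2(P_X)$, and let $\mathcal A_T=\mathcal V_T$. With $\ell(Z,\alpha)=-[Y-\alpha(X)]^2/2$, the parameter $\alpha_0$ is the projection of $Y$ on $\mathcal V$. Then (2.1) holds with $e_t=Y_t-\alpha_0(X_t)$ and $Dv=v$.

**Example 2.2 (Additive autoregression with an omitted lag).** Let $\{Y_t\}$ be a centered stationary Gaussian AR(3) process with partial autocorrelations $\tau_1,\tau_2,\tau_3\in(-1,1)$. In Example 2.1 take $X_t=(Y_{t-1},Y_{t-2})$, and let $\mathcal V$ consist of the additive functions $h_1(y_1)+h_2(y_2)$. In $\mathcal V_T$ both components are polynomials whose common maximal degree increases to infinity. The mean given two lags is linear, so it is correctly specified, but the dynamics are misspecified when $\tau_3\ne0$. This is a version of Example 2.1 of CLS.

## 3 Asymptotic Normality under Lindeberg's Condition

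### 3.1 Local Expansion

Let $u_T^*\equiv v_T^*/\|v_T^*\|_{sd}$ and $\mu_T\{g\}\equiv T^{-1}\sum_{t=1}^T[g(Z_t)-Eg(Z_t)]$.

**Assumption 3.1 (local expansion).** *There are sets $\mathcal B_T\subset\mathcal A_T$ and positive numbers $\varepsilon_T=o(T^{-1/2})$ such that $\widehat\alpha_T$ maximizes the sample criterion up to $O_p(\varepsilon_T^2)$, and $\widehat\alpha_T\in\mathcal B_T$ and $\widehat\alpha_T\pm\varepsilon_Tu_T^*\in\mathcal A_T$ with probability approaching one. Uniformly over $\alpha\in\mathcal B_T$:*

*(i) $|f(\alpha)-f(\alpha_0)-\dot f[\alpha-\alpha_0]|+|\dot f[\alpha_{0,T}-\alpha_0]|=o(T^{-1/2}\|v_T^*\|)$;*

*(ii) $\mu_T\{\ell(Z,\alpha\pm\varepsilon_Tu_T^*)-\ell(Z,\alpha)-\Delta(Z)[\pm\varepsilon_Tu_T^*]\}=O_p(\varepsilon_T^2)$;*

*(iii) $E[\ell(Z,\alpha)-\ell(Z,\alpha\pm\varepsilon_Tu_T^*)]=\frac12\|\alpha\pm\varepsilon_Tu_T^*-\alpha_0\|^2-\frac12\|\alpha-\alpha_0\|^2+O(\varepsilon_T^2)$.*

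**Assumption 3.2 (sieve variance).** *(i) $\|v_T^*\|=O(\sigma_T)$ and $\|w_T\|_2=O(1)$; (ii) $\sigma_T=O(\|v_T^*\|_{sd})$.*

Assumption 3.1 collects Assumptions 3.1 and 3.3 of CLS, together with the conventions used in their proof. Assumption 3.2 rules out degenerate variances. The bound on $w_T$ is automatic if $E[e^2|X]\ge c$, and in particular if $e=1$.

### 3.2 A Covariance Inequality

Let $\omega_t\equiv1+|e_t|$.

**Assumption 3.3 (pairs).** *There are $q\in(2,\infty]$, $r\in[1,2)$, an integer $p\ge0$ and a constant $C_0$ such that:*

*(i) $E[\omega_0^q|X_0]\le C_0$, which is read as $\omega_0\le C_0$ if $q=\infty$;*

*(ii) $E[\omega_0\omega_j|g(X_0)h(X_j)|]\le C_0\|g\|_r\|h\|_r$ for all $j>p$ and all measurable $g,h$.*

With $X=Z$ and $e=1$, the case $r=1$, $p=0$ is the bounded copula density condition of CLS (their Assumption 4.3(i)). Copula densities bounded in $L^s$ for some $s>2$ give $r=s/(s-1)$.

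Gaussian copulas are covered by the inequality of Nelson (1973). If $X$ and $X'$ are jointly Gaussian vectors with canonical correlations at most $\bar\rho$, then
$$E|g(X)h(X')|\le\|g\|_{1+\bar\rho}\|h\|_{1+\bar\rho}.\tag{3.1}$$
The integer $p$ allows $X_0$ and $X_j$ to share coordinates at short lags. Part (ii) does not require the errors to have a density.

**Proposition 3.1.** *Let Assumption 3.3 hold, let $L>p$ be an integer, and suppose that $\epsilon_L\equiv\sup_{n\ge L}n\,\alpha_Z(n)^{1/\kappa}$ is finite. Let $U_s$ be $\mathcal F_{\le s}$-measurable and $V_t$ be $\mathcal F_{\ge t}$-measurable complex variables with*
$$|U_s|\le\omega_sg(X_s),\qquad |V_t|\le\omega_th(X_t),$$
*where $g,h\in L^2(P_X)$ are nonnegative. Then, with $C$ depending only on $(C_0,p,q,r)$,*
$$\Big|\sum_{1\le s,t\le T,\ t-s\ge L}\mathrm{Cov}(U_s,V_t)\Big|\le C(\epsilon_L+\epsilon_L^{1/2})\,T\,\|g\|_2\|h\|_2.\tag{3.2}$$

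The lags $0,\dots,p$ can be bounded by the Cauchy–Schwarz inequality. Hence $\alpha_Z(n)=O(n^{-\kappa})$ implies, uniformly in $L\ge0$,
$$\Big|\sum_{1\le s,t\le T,\ t-s\ge L}\mathrm{Cov}(U_s,V_t)\Big|\le CT\|g\|_2\|h\|_2.\tag{3.3}$$
Thus variance bounds for independent data remain valid up to a constant, with no moment of $g$ beyond the second.

### 3.3 The Limit Theorem

**Assumption 3.4 (mixing).** *Either (a) $\alpha_Z(n)=o(n^{-\kappa})$; or (b) $\alpha_Z(n)=O(n^{-\kappa})$, $f$ is regular, and $D:\mathcal V\to L^2(P_X)$ is bounded.*

Lindeberg's condition involves only the marginal law of the score:
$$E\big[g_T(Z)^2\,1\{|g_T(Z)|>\delta\sqrt T\}\big]\to0\quad\text{for every }\delta>0.\tag{L}$$

**Theorem 3.2.** *Let Assumptions 3.1–3.4 hold.*

*(i) Condition (L), which is automatic under Assumption 3.4(b), implies*
$$\sqrt T\,[f(\widehat\alpha_T)-f(\alpha_0)]/\|v_T^*\|_{sd}\to_dN(0,1).\tag{3.4}$$

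*(ii) If $p=0$, then (3.4) implies (L).*

Theorem 3.2 replaces the CLT assumed in Theorem 3.1 of CLS by the condition that is necessary and sufficient for independent data. For example, (L) holds whenever $\sup_x|w_T(x)|=o(\sqrt T)$.

## 4 Variances and Limit Laws for Irregular Functionals

### 4.1 The Lags That Enter the Variance

**Assumption 4.1.** *(i) For $j>p$, the law of $(X_0,X_j)$ is absolutely continuous with respect to $P_X\otimes P_X$. (ii) Either (a) $D$ is bounded and $\langle v_T^*,v\rangle=o(\|v_T^*\|)$ for each $v$ in a dense subset of $\mathcal V$; or (b) $\|w_T\|_1\to0$.*

With nested sieves and bounded $D$, part (ii)(a) holds for *every* irregular functional. Indeed, for $v\in\bigcup_T\mathcal V_T$ the inner product eventually equals the constant $\dot f[v]$. For other sieves it is enough that $\dot f$ stay bounded along the sieve projections of each element of a dense set.

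Let $\widetilde Z_1,\widetilde Z_2,\dots$ be independent copies of $Z_1$.

**Theorem 4.1.** *Let Assumptions 3.2(i), 3.3, 3.4(a) and 4.1 hold. Then*
$$\frac{\|v_T^*\|_{sd}^2}{\sigma_T^2}=1+2\sum_{j=1}^p\rho_T(j)+o(1).\tag{4.1}$$
*If also $p=0$ and Assumption 3.1 holds, then the Lévy distance between the laws of*
$$\frac{\sqrt T\,[f(\widehat\alpha_T)-f(\alpha_0)]}{\sigma_T}\qquad\text{and}\qquad\frac1{\sqrt T}\sum_{t=1}^Tg_T(\widetilde Z_t)$$
*tends to zero. In that case the first variable converges in law to $N(0,1)$ if and only if (L) holds.*

**Remark 4.2.** The primitive conditions of CLS (their Assumptions 4.2–4.4) imply ours with $X=Z$, $e=1$, $p=0$ and $\kappa=2$. Only the mixing rate needs comment. For some $\gamma,\eta>0$, they require
$$\|g_T\|_1\to0,\qquad\|g_T\|_1^\gamma\|g_T\|_{2+\eta}\to0,\qquad\sum_nn^\gamma\alpha_Z(n)^{\eta/(2+\eta)}<\infty.\tag{4.2}$$
Hölder's inequality gives $\|g_T\|_1^{\eta/(2+\eta)}\|g_T\|_{2+\eta}\ge1$. So (4.2) forces $\gamma>\eta/(2+\eta)$, and hence $\alpha_Z(n)=o(n^{-2-2/\eta})$.

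The norm restrictions in (4.2) also exclude functionals. In Example 2.1, let $X$ be uniform on $(0,1)$ and independent of $e$, and use step functions on $k=2^J$ equal cells.

- For $f(h)=\int_0^1x^{-1/2}h(x)\,dx$ we have $\|v_T^*\|_1=2$, $\|v_T^*\|_2^2\asymp\log k$ and $\|v_T^*\|_{2+\eta}\ge k^{1/2-1/(2+\eta)}$. The second restriction fails for all $\gamma$ and $\eta$.
- For $f(h)=\sum_{j\ge1}\int_0^1r_jh$, with $r_j$ the Rademacher functions, $v_T^*=r_1+\dots+r_J$. Then $\|v_T^*\|_1/\|v_T^*\|_2\to\sqrt{2/\pi}$, and the first restriction fails.

Both functionals are irregular and satisfy Assumption 4.1(ii)(a).

Some condition on pairs is indispensable in Theorem 4.1. A chain that repeats its last value with probability $1/2$, and otherwise draws a fresh one, mixes geometrically. Yet it has $\rho_T(j)=2^{-j}$ for every functional.

### 4.2 Overlapping Observations

When $D$ is bounded, define a bounded self-adjoint operator $\Gamma$ on $\mathcal V$ by
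$$\langle\Gamma v,v\rangle\equiv\sum_{j=1}^pE\big[\Delta(Z_0)[v]\,\Delta(Z_j)[v]\big].$$

**Proposition 4.3.** *Let Assumptions 3.3, 3.4(a) and 4.1(i) hold. Suppose that the sieves are nested, $D$ is bounded, and $\mathrm{Var}(\Delta(Z)[v])\ge c\|v\|^2$ on $\mathcal V$. Then $\|v_T^*\|_{sd}/\sigma_T\to1$ for every irregular linear functional on $\bigcup_T\mathcal V_T$ if and only if $\Gamma$ is compact.*

The short lags can matter even for an evaluation functional in a Gaussian model.

**Proposition 4.4.** *In Example 2.2 the functional $f(\alpha)=\alpha(0,0)$ is irregular, and*
$$\|v_T^*\|_{sd}^2/\sigma_T^2\to1-\tau_2\tau_3.$$
*If the polynomial degree grows slowly enough, then $\sqrt T[f(\widehat\alpha_T)-f(\alpha_0)]/\sigma_T\to_dN(0,1-\tau_2\tau_3)$.*

Every limit in $(0,2)$ can occur. This does not contradict Proposition 4.2 of CLS, because their density condition fails here. It shows that their conclusion does not extend to additive autoregressions with misspecified dynamics.

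### 4.3 Sharpness of the Mixing Rates

**Theorem 4.5.** *Fix $r\in[1,2)$ and $q\in(2,\infty]$, and let $\{a_n\}$ be positive and nonincreasing. In each case below there are a process with $\alpha_Z(n)\le a_n$ for all $n\ge1$, a sieve M estimator with nested sieves and bounded $D$, and a linear functional $f$, with two properties:*

- *Assumptions 3.1–3.3 and 4.1(i) hold with $p=0$, and so does (L).*
- *No positive constants $c_T$ give $c_T[f(\widehat\alpha_T)-f(\alpha_0)]\to_dN(0,1)$.*

*(i) If $\limsup_nn^\kappa a_n>0$, then $f$ can be taken to be an irregular evaluation functional with $\limsup_T\|v_T^*\|_{sd}/\sigma_T>1$.*

*(ii) If $\limsup_nn^\kappa a_n=\infty$, then $f$ can be taken to be regular.*

Given the other assumptions, the bound $\alpha_Z(n)\le a_n$ therefore guarantees (3.4) for all irregular functionals if and only if $a_n=o(n^{-\kappa})$. The same holds for (4.1). It guarantees (3.4) for all regular functionals if and only if $a_n=O(n^{-\kappa})$.

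## 5 Feasible Inference for Sieve Least Squares

Consider Example 2.1 with a linear functional $f$. Let $P(x)$ be a basis vector of $\mathcal V_T$, of dimension $k_T$, and put $P_t\equiv P(X_t)$. The statistics below do not depend on the basis, so we normalize $E[P_tP_t']=I$. Let $\zeta_T^2$ be the largest eigenvalue of $E[|P_t|^2P_tP_t']$. It is at most $\sup_x|P(x)|^2$.

**Assumption 5.1.** *(i) $E[e^2|X]\ge c$; (ii) $k_T\zeta_T^2/T\to0$; (iii) $\|\alpha_0-\alpha_{0,T}\|_\infty\to0$ and $f(\alpha_0-\alpha_{0,T})=o(T^{-1/2}\|v_T^*\|)$.*

Part (ii) is implied by the growth condition that Newey (1997) uses for independent data.

Let $F\equiv f(P)$ coordinatewise, $\widehat R\equiv T^{-1}\sum_tP_tP_t'$ and $\widehat\Delta_t\equiv F'\widehat R^{-1}P_t[Y_t-\widehat\alpha_T(X_t)]$. Fix continuous orthonormal functions $\phi_1,\dots,\phi_M$ on $[0,1]$ that integrate to zero, and define
$$\widehat\sigma_{OS}^2\equiv\frac1M\sum_{m=1}^M\Big(\frac1{\sqrt T}\sum_{t=1}^T\phi_m(t/T)\widehat\Delta_t\Big)^2,\qquad\widehat\sigma_p^2\equiv\frac1T\sum_{|t-s|\le p}\widehat\Delta_s\widehat\Delta_t.$$
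The first is the orthonormal series estimator of Phillips (2005), Sun (2013) and CLS. For $p=0$ the second is the usual heteroskedasticity robust estimator.

**Theorem 5.1.** *In Example 2.1 with linear $f$, let Assumptions 3.2(ii), 3.3, 3.4 and 5.1 hold.*

*(i) The convergence (3.4) holds.*

*(ii) For fixed $M$, $\sqrt T[f(\widehat\alpha_T)-f(\alpha_0)]/\widehat\sigma_{OS}\to_dt(M)$.*

*(iii) Under Assumptions 3.4(a) and 4.1, $\sqrt T[f(\widehat\alpha_T)-f(\alpha_0)]/\widehat\sigma_p\to_dN(0,1)$.*

No expansion, CLT or equicontinuity condition is assumed here. In part (iii) with $p=0$, Assumption 3.2(ii) follows from (4.1).

## 6 Conclusion

Under a bound on bivariate distributions and the local expansion conditions of CLS, we have found the exact strong mixing rates for asymptotic normality of sieve M estimators: $O(n^{-\kappa})$ for regular functionals and $o(n^{-\kappa})$ for irregular ones. Distant lags drop out for an irregular functional because its normalized score converges weakly to zero, and this requires no localization. Lags at which the regressors overlap may survive. For criteria other than least squares we have retained Assumption 3.1. Its verification at the critical mixing rates is left open.

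## Appendix

## A Sums of Dependent Scores

We use Davydov's inequality (Hall and Heyde, 1980, Theorem A.5 and Corollaries A.1–A.2). If complex variables $W_1$ and $W_2$ are measurable for $\mathcal F_{\le t}$ and $\mathcal F_{\ge t+n}$, and $1/s_1+1/s_2\le1$ with $s_1,s_2\in[1,\infty]$, then
$$|\mathrm{Cov}(W_1,W_2)|\le32\,\alpha_Z(n)^{1-1/s_1-1/s_2}\|W_1\|_{s_1}\|W_2\|_{s_2}.\tag{A.1}$$
When the exponent is zero this follows from Hölder's inequality. Assumption 3.3(i) gives $\|\omega_tg(X_t)\|_s\le C\|g\|_s$ for $1\le s\le q$.

If $|W|\le B_1+\dots+B_m$ with $B_l\ge0$, we *split* $W$ into the pieces $WB_l/\sum_iB_i$, with $0/0=0$. The $l$th piece is bounded by $B_l$.

Let $q'$ be the conjugate exponent of $q$. For nonnegative $g\in L^2(P_X)$ and $x>0$, put
$$Q(x)\equiv\inf\{y\ge0:P_X(g>y)\le x\},\qquad g_x\equiv\min\{g,Q(x)\},\qquad g^x\equiv g-g_x,$$
$$K_g(x)\equiv x^{1/2-1/q}\|g_x\|_q+x^{1/2-1/r}\|g^x\|_r+x^{1/2-1/q'}\|g^x\|_{q'}.$$

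**Lemma A.1.** *If $0<x_{i+1}\le x_i/2$ for all $i$, then $\sum_iK_g(x_i)^2\le C\|g\|_2^2$, where $C$ depends only on $(q,r)$.*

**Proof.** The decreasing rearrangement of $g_x$ is $\min\{Q,Q(x)\}$, and that of $g^x$ is at most $Q1_{(0,x)}$. The triangle inequality over dyadic intervals gives
$$\|g_x\|_q\le2\sum_{m\ge0}(2^mx)^{1/q}Q(2^mx),\qquad\|g^x\|_s\le\sum_{m<0}(2^mx)^{1/s}Q(2^mx).$$
With $\lambda\equiv\min\{1/r-1/2,\ 1/2-1/q\}>0$, it follows that
$$K_g(x)\le2\sum_{m\in\mathbb Z}2^{-\lambda|m|}(2^mx)^{1/2}Q(2^mx).$$
For fixed $m$ and $y_i=2^mx_i$, the intervals $(y_i/2,y_i)$ are disjoint. So $\sum_iy_iQ(y_i)^2\le2\int Q^2=2\|g\|_2^2$. Minkowski's inequality in $\ell^2$ finishes the proof. ■

**Proof of Proposition 3.1.** Fix $\epsilon>\epsilon_L$, and set $U_s=V_t=0$ for indices outside $[1,T]$.

*Step 1: one pair of blocks.* Let $I$ and $J$ be intervals of $N$ integers with $\min J-\max I\ge\max\{N,L\}$. Put $U=\sum_{s\in I}U_s$, $V=\sum_{t\in J}V_t$ and
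$$\theta=\epsilon/N,\qquad\bar\alpha=\theta^\kappa,\qquad a=a_N=\theta^{r/(2-r)},\qquad b=b_N=\bar\alpha/N.$$
The mixing coefficient across the gap is at most $\bar\alpha$. By (1.1),
$$a^{1/r-1/2}=(\bar\alpha/a)^{1/2-1/q}=\theta^{1/2}.\tag{A.2}$$
We claim that
$$|\mathrm{Cov}(U,V)|\le CN(\epsilon+\epsilon^{1/2})[K_g(a)+K_g(b)][K_h(a)+K_h(b)].\tag{A.3}$$

Write $[W]_s\equiv\bar\alpha^{1/2-1/s}\|W\|_s$. For variables on opposite sides of the gap, (A.1) gives
$$|\mathrm{Cov}(W_1,W_2)|\le32[W_1]_q[W_2]_s,\qquad s\in\{q',2,q\}.\tag{A.4}$$
Split $U=U'+U''$ with $|U'|\le\sum_I\omega_sg_a(X_s)$ and $|U''|\le\sum_I\omega_sg^a(X_s)$, and split $V$ likewise. By (A.2),
$$[U']_q\le C(N\epsilon)^{1/2}K_g(a),\qquad N\|g^a\|_r\le(N\epsilon)^{1/2}K_g(a),\tag{A.5}$$
and the same bounds hold for $V'$ and $h$.

By (A.4), $|\mathrm{Cov}(U',V')|\le CN\epsilon K_g(a)K_h(a)$. All lags between $I$ and $J$ exceed $p$, so Assumption 3.3 gives
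$$|\mathrm{Cov}(U'',V'')|\le CN^2\|g^a\|_r\|h^a\|_r\le CN\epsilon K_g(a)K_h(a).$$

For the mixed term we separate the largest summands of $V''$ from the rest. Nonnegative numbers satisfy
$$\Big(\sum_ty_t-\max_ty_t\Big)^2\le\sum_{t\ne t'}y_ty_{t'},$$
because each square $y_t^2$ in the expansion of the left side is at most $y_t\max_sy_s$. Apply this to $y_t=\omega_th^a(X_t)$ within each residue class of $J$ modulo $p+1$, where Assumption 3.3(ii) covers all distinct pairs. We obtain
$$|V''|\le R+(p+1)(M_1+M_2),$$
where $R\ge0$ is $\mathcal F_{\ge\min J}$-measurable, $\|R\|_2\le CN\|h^a\|_r$, and
$$M_1=\max_{t\in J}\omega_th_b(X_t),\qquad M_2=\max_{t\in J}\omega_th^b(X_t).$$
We have $\|M_1\|_q\le CN^{1/q}\|h_b\|_q$ and $\|M_2\|_{q'}\le CN^{1/q'}\|h^b\|_{q'}$. Using (A.5) and $\bar\alpha=Nb$,
$$[R]_2\le C(N\epsilon)^{1/2}K_h(a),\qquad[M_1]_q+[M_2]_{q'}\le CN^{1/2}K_h(b).$$
Split $V''$ into the three corresponding pieces and apply (A.4) to each. This yields
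$$|\mathrm{Cov}(U',V'')|\le CNK_g(a)[\epsilon K_h(a)+\epsilon^{1/2}K_h(b)].$$
The term $\mathrm{Cov}(U'',V')$ is treated symmetrically, and (A.3) follows.

*Step 2: summation over blocks.* Put $t'=t-L+2$, so that $t-s\ge L$ means $t'-s\ge2$. For such a pair, $d_i\equiv\lfloor t'/2^i\rfloor-\lfloor s/2^i\rfloor$ is nonincreasing in $i\ge0$ and is eventually at most one. So there is a unique $i$ with $d_i\ge2$ and $d_{i+1}\le1$, and then $d_i\in\{2,3\}$.

This property depends only on the dyadic intervals of length $N=2^i$ that contain $s$ and $t'$. The region $\{t-s\ge L\}$ is therefore partitioned into squares $I\times J$ of dyadic side $N$, with $\min J-\max I\ge N+L-1$. Only squares with $N\le T$ meet $[1,T]^2$, and at most $4T/N$ of side $N$ do so.

By (A.3), the left side of (3.2) is at most
$$CT(\epsilon+\epsilon^{1/2})\sum_{N=1,2,4,\dots}[K_g(a_N)+K_g(b_N)][K_h(a_N)+K_h(b_N)].$$
Since $a_{2N}\le a_N/2$ and $b_{2N}\le b_N/2$, Lemma A.1 and the Cauchy–Schwarz inequality bound the sum by $C\|g\|_2\|h\|_2$. Let $\epsilon\downarrow\epsilon_L$. ■

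For a continuous real function $\phi$ on $[0,1]$, define
$$S_T(\phi)\equiv T^{-1/2}\sum_{t=1}^T\phi(t/T)g_T(Z_t),\qquad\Lambda_T\equiv\sum_{j=1}^{T-1}(1-j/T)\rho_T(j).$$
Let $\widetilde S_T(\phi)$ be the same sum formed from $\{\widetilde Z_t\}$. Note that $\|v_T^*\|_{sd}^2/\sigma_T^2=1+2\Lambda_T$.

**Lemma A.2.** *Let Assumptions 3.2(i), 3.3 and 3.4 hold.*

*(i) $\Lambda_T=O(1)$, and $\lim_{L\to\infty}\limsup_T|\Lambda_T-\sum_{1\le j<L}\rho_T(j)|=0$.*

*(ii) If (L) holds or $p=0$, then*
$$Ee^{iS_T(\phi)}=\exp\Big(-\Lambda_T\int_0^1\phi^2\Big)\,Ee^{i\widetilde S_T(\phi)}+o(1).\tag{A.6}$$

**Proof.** Put $\bar w=1+|w_T|$ and $G_t=1+|g_T(Z_t)|\le\omega_t\bar w(X_t)$.

*Step 1: distant lags.* There are constants $\eta_L\to0$ such that
$$\Big|\sum_{1\le s,t\le T,\ t-s\ge L}\mathrm{Cov}(U_s,V_t)\Big|\le\eta_LT\tag{A.7}$$
whenever $U_s,V_t$ are measurable as in Proposition 3.1 with $|U_s|\le G_s$ and $|V_t|\le G_t$. Under Assumption 3.4(a) this follows from (3.2).

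Under Assumption 3.4(b), $Dv_T^*$ converges and $\sigma_T$ is bounded below, so $\{w_T\}$ is relatively compact in $L^2(P_X)$. Split $U_s$ and $V_t$ according to $\bar w=\min\{\bar w,m\}+(\bar w-m)_+$. By (A.1) and (3.3), the left side of (A.7) is at most
$$CT\Big(m^2\sum_{n\ge L}\alpha_Z(n)^{1-2/q}+\sup_T\|(\bar w-m)_+\|_2\Big).$$
The series converges because $\kappa(1-2/q)>1$. Letting $L\to\infty$ and then $m\to\infty$ proves (A.7).

Part (i) follows from (3.3) and (A.7) with $U_t=V_t=g_T(Z_t)$.

*Step 2: large values.* Let $G_t^\circ=G_t\min\{1,G_t/\sqrt T\}$. Under either hypothesis of part (ii),
$$E[G_0G_j^\circ]+E[G_0^\circ G_j]\to0\quad\text{for each }j\ge1.\tag{A.8}$$
Under (L) this holds because $\|G_0^\circ\|_2\to0$. If $p=0$, use
$$G_t^\circ\le\omega_t\bar w(X_t)1\{\bar w(X_t)>m\}+m\omega_t\min\{1,m\omega_t/\sqrt T\}.$$
By Assumption 3.3(ii), the first term contributes at most $C\|\bar w1\{\bar w>m\}\|_r\le Cm^{1-2/r}$. The second tends to zero in $L^2$ for fixed $m$. Letting $m\to\infty$ gives (A.8).

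*Step 3: a recursion.* Put $x_t=T^{-1/2}\phi(t/T)g_T(Z_t)$ and $\chi_t=Ee^{ix_t}$, so $|\chi_t-1|\le C/T$. For large $T$ define
$$\psi_t=e^{ix_t}/\chi_t-1,\qquad\Pi_n=\prod_{t=1}^n(1+\psi_t),\qquad y_n=E\Pi_n,$$
with $\Pi_0=1$. Then $E\psi_t=0$, $|\Pi_n|\le C$ for $n\le T$, and
$$|\psi_t|\le CG_t/\sqrt T,\qquad|\psi_t-ix_t|\le CG_t^\circ/\sqrt T.\tag{A.9}$$
Using $\Pi_n=1+\sum_{s\le n}\Pi_{s-1}\psi_s$ twice gives
$$y_n=1+\sum_{s<t\le n}E[\Pi_{s-1}\psi_s\psi_t].$$
Each summand equals $\mathrm{Cov}(\Pi_{s-1}\psi_s,\psi_t)$. By (A.7), those with $t-s\ge L$ contribute at most $C\eta_L$. This bound and those below are uniform in $n\le T$.

For a fixed lag $1\le j<L$, write
$$E[\Pi_{s-1}\psi_s\psi_{s+j}]=y_{s-1}E[\psi_s\psi_{s+j}]+\mathrm{Cov}(\Pi_{s-1},\psi_s\psi_{s+j}).$$
Fix $\delta\in(0,1)$ and let $V_s=\psi_s\psi_{s+j}1\{G_{s+j}\le\delta\sqrt T\}$. This variable is $\mathcal F_{\ge s}$-measurable and bounded by $C\delta G_s/\sqrt T$. By (3.3),
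$$\Big|\sum_{s\le n-j}\mathrm{Cov}(\Pi_{s-1},V_s)\Big|=\Big|\sum_{l<s\le n-j}\mathrm{Cov}(\Pi_{l-1}\psi_l,V_s)\Big|\le C\delta.$$
The remainders $\psi_s\psi_{s+j}-V_s$ contribute at most $CE[G_0G_j^\circ]/\delta=o(1)$. Since $\delta$ is arbitrary, the covariance terms sum to $o(1)$.

By (A.8), (A.9) and the uniform continuity of $\phi$,
$$E[\psi_s\psi_{s+j}]=-T^{-1}\phi(s/T)^2\rho_T(j)+o(T^{-1})$$
uniformly in $s$. Sum over $j<L$, let $T\to\infty$ and then $L\to\infty$, and use part (i). We get
$$\max_{n\le T}\Big|y_n-1+\frac{\Lambda_T}T\sum_{s\le n}\phi(s/T)^2y_{s-1}\Big|\to0.$$
The products $\prod_{s\le n}[1-\Lambda_T\phi(s/T)^2/T]$ solve this recursion without error. As $\Lambda_T=O(1)$, the discrete Gronwall inequality gives $y_T=\exp(-\Lambda_T\int\phi^2)+o(1)$. Finally, $Ee^{iS_T(\phi)}=y_T\prod_t\chi_t$ and $\prod_t\chi_t=Ee^{i\widetilde S_T(\phi)}$. ■

Under (L), the classical Lindeberg theorem turns (A.6) into
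$$Ee^{iS_T(\phi)}=\exp\Big(-\frac{1+2\Lambda_T}2\int_0^1\phi^2\Big)+o(1).\tag{A.10}$$

**Lemma A.3.** *Let $X$ and $X'$ have common law $P$ and a joint law that is absolutely continuous with respect to $P\otimes P$. Let $W$ satisfy $E|Wg(X)h(X')|\le C\|g\|_r\|h\|_r$ for some $r\in[1,2)$ and all $g,h$. If $h_T\to0$ weakly in $L^2(P)$, then $E[Wh_T(X)h_T(X')]\to0$.*

**Proof.** The operator $Ah\equiv E[Wh(X')|X=\cdot\,]$ has a kernel in $L^1(P\otimes P)$. It is bounded from $L^r$ to $L^{r'}$, where $r'>2$ is conjugate to $r$. It suffices to show that $A$ is compact on $L^2$.

The kernel can be approximated in $L^1$ by finite sums of products of bounded functions. Hence $\{Ah:\|h\|_\infty\le m\}$ is totally bounded in $L^1$. It is bounded in $L^{r'}$, so Hölder's inequality makes it totally bounded in $L^2$. For $\|h\|_2\le1$ we have $\|A(h1\{|h|>m\})\|_2\le Cm^{1-2/r}$, which tends to zero as $m\to\infty$. So the image of the unit ball is totally bounded. ■

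## B Proofs of the Main Results

**Proof of Theorem 3.2.** We first recall the expansion of CLS. Compare the sample criterion at $\widehat\alpha_T$ and at $\widehat\alpha_T\pm\varepsilon_Tu_T^*$. Since $\|u_T^*\|=O(1)$, Assumption 3.1(ii)–(iii) gives
$$\pm\varepsilon_T\big(\langle\widehat\alpha_T-\alpha_0,u_T^*\rangle-\mu_T\{\Delta(Z)[u_T^*]\}\big)\ge-O_p(\varepsilon_T^2).$$
The expression in parentheses is thus $o_p(T^{-1/2})$. Also $\langle\widehat\alpha_T-\alpha_0,v_T^*\rangle=\dot f[\widehat\alpha_T-\alpha_{0,T}]$. By Assumption 3.1(i),
$$\frac{\sqrt T[f(\widehat\alpha_T)-f(\alpha_0)]}{\|v_T^*\|_{sd}}=\frac{S_T(1)}{\sqrt{1+2\Lambda_T}}+o_p(1).\tag{B.1}$$

By Lemma A.2(i) and Assumption 3.2(ii), $1+2\Lambda_T$ is bounded and bounded away from zero. Under (L), apply (A.10) with constant $\phi$ along subsequences on which $\Lambda_T$ converges. This proves (3.4). Under Assumption 3.4(b), $\{w_T\}$ and hence $\{g_T\}$ are relatively compact in $L^2$, which implies (L).

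Conversely, let $p=0$ and suppose (3.4) holds. Then $Ee^{izS_T(1)}=\exp(-z^2(1+2\Lambda_T)/2)+o(1)$ for each real $z$. By (A.6), $\widetilde S_T(1)\to_dN(0,1)$. Its summands are independent with variance $1/T$, so Feller's theorem gives (L). ■

**Proof of Theorem 4.1.** The sequence $w_T$ is bounded in $L^2(P_X)$, and we claim that it converges weakly to zero. Under Assumption 4.1(ii)(a), $v_T^*/\|v_T^*\|\to0$ weakly in $\mathcal V$. The claim follows because $D$ is bounded and $\|v_T^*\|/\sigma_T=O(1)$. Under (ii)(b), $E[w_Th]\to0$ for all bounded $h$, and these are dense.

Lemma A.3 with $W=e_0e_j$ now gives $\rho_T(j)\to0$ for every $j>p$. Together with Lemma A.2(i), this proves (4.1).

If $p=0$, then $\Lambda_T\to0$. So Assumption 3.2(ii) holds and (B.1) applies. By (A.6), the characteristic functions of the two variables in the theorem differ by $o(1)$ at each point. Both sequences are tight, so their Lévy distance tends to zero. The last assertion is the Lindeberg–Feller theorem. ■

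**Proof of Proposition 4.3.** For every irregular linear functional, Assumptions 3.2(i) and 4.1(ii)(a) hold and $\sigma_T\asymp\|v_T^*\|$. Put $\bar v_T=v_T^*/\|v_T^*\|$. By (4.1), $\|v_T^*\|_{sd}/\sigma_T\to1$ if and only if $\langle\Gamma\bar v_T,\bar v_T\rangle\to0$. This holds when $\Gamma$ is compact, since $\bar v_T\to0$ weakly.

If $\Gamma$ is not compact, the spectral theorem gives an infinite dimensional subspace $\mathcal E$ on which $|\langle\Gamma v,v\rangle|\ge2c\|v\|^2$ for some $c>0$. Start with $T_0=1$. Given $T_{n-1}$, choose a unit vector in $\mathcal E\cap\mathcal V_{T_{n-1}}^\perp$. For large $T_n$, its normalized projection $b_n$ on $\mathcal V_{T_n}$ satisfies $|\langle\Gamma b_n,b_n\rangle|\ge c$, and it is still orthogonal to $\mathcal V_{T_{n-1}}$.

Define $\dot f[v]=\sum_nn!\langle b_n,v\rangle$, which is a finite sum on $\bigcup_T\mathcal V_T$. Then $v_{T_n}^*=\sum_{m\le n}m!\,b_m$. The functional is irregular and $\|\bar v_{T_n}-b_n\|\to0$. So $\langle\Gamma\bar v_T,\bar v_T\rangle\not\to0$. ■

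**Proof of Proposition 4.4.** The process is geometrically strongly mixing. The error $e_t$ is Gaussian, with variance $\sigma_e^2>0$, and is independent of $X_t$.

For $j\ge2$ the vector $(X_0,X_j)$ is nonsingular Gaussian, and its canonical correlations tend to zero as $j\to\infty$. They are therefore bounded by some $\bar\rho<1$. By (3.1) and Hölder's inequality, Assumption 3.3 holds with $p=1$, any finite $q>2$ and any $r\in(1+\bar\rho,2)$.

The orthonormal Hermite polynomial of degree $2m$ has squared value $\binom{2m}m4^{-m}$ at zero. These values are not summable, so $f$ is irregular. Thus (4.1) applies, and $w_T\to0$ weakly.

The law of $X_t$, the sieve and $f$ are invariant under exchange of the two coordinates. By uniqueness of the representer, $w_T(y_1,y_2)=b_T(y_1)+b_T(y_2)$ for a polynomial $b_T$. If $b$ has Hermite coefficients $\beta_m$, then
$$\|b(Y_{-1})+b(Y_{-2})\|_2^2=2\sum_{m\ge0}(1+\tau_1^m)\beta_m^2\asymp\|b\|_2^2.$$
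So $b_T\to0$ weakly as well. For $s\ne t$, Lemma A.3 and (3.1) give $E[Wb_T(Y_s)b_T(Y_t)]\to0$, both for $W=1$ and for $W=e_0e_1$.

The vector $(e_0,e_1)$ is uncorrelated with $Y_{-1}$ and hence independent of it. Expanding the products, we find
$$1=E[g_T^2]=2\sigma_e^2\|b_T\|_2^2+o(1),\qquad\rho_T(1)=E[e_0e_1]\,\|b_T\|_2^2+o(1).$$
The error $e_1$ is orthogonal to $Y_0$ and $Y_{-1}$, and the coefficient of $Y_{-2}$ in $e_0$ is $-\tau_2$. Hence $E[e_0e_1]=-\tau_2E[Y_{-2}e_1]=-\tau_2\tau_3\sigma_e^2$. By (4.1) the variance ratio tends to $1-\tau_2\tau_3>0$, which also verifies Assumption 3.2(ii).

Finally, $\alpha_0$ is linear, so it lies in the sieve, and $\zeta_T$ is finite for each degree. Assumption 5.1 holds if the degree grows slowly enough. The last assertion then follows from Theorem 5.1(i). ■

**Proof of Theorem 4.5.** *Step 1: scales.* We choose integers $N_i$ and reals $n_i$, $i\ge1$, such that $a_{N_i}\ge c_*n_i^{-\kappa}$ for some $c_*\in(0,1]$.

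In case (i), take $n_i=N_i$ along a suitable subsequence. In case (ii), take $N_i^\kappa a_{N_i}\to\infty$ and $n_i=\max\{a_{N_i}^{-1/\kappa},N_i^{1/2}\}$. Then both $n_i$ and $N_i/n_i$ diverge.

By thinning, we may assume that $N_i$ increases, $n_1\ge4$, $n_{i+1}\ge4n_i$ and $n_{i+1}/n_i\to\infty$. In case (ii) we may also assume $N_i/n_i\ge8^iN_{i-1}$ for $i\ge2$.

Let $\nu=r/(2-r)$ and $\delta=c_*/6$, and let $k_i$ be the power of two in $[n_i^\nu,2n_i^\nu)$. Put
$$A_i=\Big[\frac1{2k_i},\frac1{k_i}\Big),\qquad H_i=n_i^{1/(q-2)},\qquad\bar\pi_i=\frac\delta{k_in_iH_i^2},\qquad\lambda_i=\frac{\bar\pi_i}{N_i},$$
with $H_i=1$ if $q=\infty$. The $A_i$ are disjoint, and $\bar\pi_i\le\delta n_i^{-\kappa}$.

*Step 2: the process.* Take mutually independent variables as follows: $\xi_t$ is uniform on $[0,1)$, $\varsigma_t$ is a symmetric sign, and the mark $B_{i,s}$ equals $\pm1$ with probability $\lambda_i/2$ each and zero otherwise. A nonzero $B_{i,s}$ starts a *burst* of level $i$ that covers the dates $s,\dots,s+N_i-1$. Almost surely, each date is covered by finitely many bursts.

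If $t$ is not covered, call its level zero and set $(Y_t,X_t)=(\varsigma_t,\xi_t)$. Otherwise $t$ is *governed* by the covering burst with the lexicographically largest index $(i,s)$. Its level is then $i$, and
$$Y_t=H_iB_{i,s},\qquad X_t=(1+\xi_t)/(2k_i)\in A_i.$$
The process $Z_t=(Y_t,X_t)$ is strictly stationary. Let $\pi_i$ be the probability of level $i$. Then $\pi_i\le\bar\pi_i$ for $i\ge1$ and $\pi_0\ge1/2$. The density $\pi_0+\sum_{i\ge1}2k_i\pi_i1_{A_i}$ of $X_t$ lies in $[1/2,2]$.

Condition on all $|B_{i,s}|$ and $\xi_t$. The signs of $Y_s$ and $Y_t$, $s\ne t$, are then symmetric. They are equal if one burst governs both dates, and independent otherwise. We call this the *sign property*. In particular, $E[Y_t|X_t]=0$.

*Step 3: mixing.* Delete all bursts that cover both $0$ and $n$. This changes the process with probability at most $\sum_{i:N_i>n}\bar\pi_i$, and it makes the observations up to $0$ independent of those from $n$ on. Let $l$ be the first index with $N_l>n$. Then
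$$\alpha_Z(n)\le3\sum_{i\ge l}\bar\pi_i\le6\delta n_l^{-\kappa}\le a_{N_l}\le a_n.$$

*Step 4: pairs.* Take $e_t=Y_t$, so $\omega_t\le2|Y_t|$. For $q<\infty$ we have $k_i\bar\pi_iH_i^q=\delta$, and for $q=\infty$ we have $|Y_t|=1$. So Assumption 3.3(i) holds.

Given the marks, $X_0$ and $X_j$ are independent and have densities, which gives Assumption 4.1(i). Put $\bar\pi_0=H_0=1$ and $A_0=[0,1)$. The levels at dates $0$ and $j$ equal $(i,l)$ with probability at most $\bar\pi_i\bar\pi_l+\bar\pi_i1\{i=l\ge1\}$. Writing $\bar g_i$ for the Lebesgue average of $|g|$ on $A_i$, we obtain
$$E|Y_0Y_jg(X_0)h(X_j)|\le\Big(\sum_{i\ge0}\bar\pi_iH_i\bar g_i\Big)\Big(\sum_{i\ge0}\bar\pi_iH_i\bar h_i\Big)+\sum_{i\ge1}\bar\pi_iH_i^2\bar g_i\bar h_i.$$
The first term is at most $C\|g\|_1\|h\|_1$, since $k_i\bar\pi_iH_i\le\delta$.

For the second term, $\bar g_i\le Ck_i^{1/r}\|g1_{A_i}\|_r$ and $\bar\pi_iH_i^2k_i^{2/r}=\delta k_i^{1/\nu}/n_i\le2\delta$. As $r<2$, that term is at most $C\sum_{i\ge1}\|g1_{A_i}\|_r\|h1_{A_i}\|_r\le C\|g\|_r\|h\|_r$. Thus Assumption 3.3(ii) holds with $p=0$.

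*Step 5: the estimator.* Let $\ell(Z,h)=Yh(X)-\frac12\int_0^1h^2$. Then $\mathcal V=L^2[0,1]$, $h_0=0$, and $\Delta(Z)[v]=Yv(X)$.

Put $T_i=\lceil1/\lambda_i\rceil$. For $T_i\le T<T_{i+1}$, let the sieve consist of the right-continuous step functions on $k_i$ equal cells. These sieves are nested. For linear $f$, Assumption 3.1 holds with all remainders equal to zero, and
$$\sqrt T[f(\widehat h_T)-f(h_0)]=T^{-1/2}\sum_{t=1}^TY_tv_T^*(X_t).$$
Both functionals below have $v_T^*\ge0$. The sign property and $|Y_t|\ge1$ then give $\|v_T^*\|_{sd}\ge\sigma_T\ge\|v_T^*\|_2\ge\|v_T^*\|/\sqrt2$. So Assumption 3.2 holds.

*Step 6: the first cell.* Take $T=T_i$ and define
$$U_i=(k_i/T)^{1/2}\sum_{t=1}^TY_t1\{X_t<1/k_i\}.$$
Dates of levels $1,\dots,i-1$ contribute nothing. A burst of level above $i$ meets $[1,T]$ with probability at most $\sum_{l>i}(\lambda_lT+\bar\pi_l)\to0$. The probability that a burst of level $i$ covers an endpoint of $[1,T]$, or that two of them overlap in $[1,T]$, is $O(\bar\pi_i)$.

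Let $U_i^0$ be the contribution of the uncovered dates, and let $J_i=\sum_{s=1}^TB_{i,s}$. Since $k_i\lambda_iN_i^2H_i^2=\delta N_i/n_i$, with probability approaching one
$$U_i=U_i^0+(1+o(1))(\delta N_i/n_i)^{1/2}J_i.\tag{B.2}$$
The fraction of uncovered dates tends to $\pi_0$ by the ergodic theorem, and $T_i/k_i\to\infty$. Conditioning on the marks therefore gives
$$(U_i^0,J_i)\to_d(\sqrt{\pi_0}\,G,\ J).$$
Here $G$ is standard normal, and $J$ is independent of $G$ with characteristic function $\exp(\cos z-1)$.

*Step 7: case (i).* Let $f(h)=h(0)$. Then $v_T^*=k_i1_{[0,1/k_i)}$, so $f$ is irregular.

The contribution of covered dates to $E[Y^21\{X<1/k_i\}]$ is at most $2\delta/(k_in_i)$. Hence $\sigma_T^2\sim\pi_0k_i$, and covered dates contribute $o(1)$ to $E[g_T^2]$. At uncovered dates $|g_T|\le C\sqrt{k_i}=o(\sqrt T)$. So (L) holds.

By (B.2), along $T_i$,
$$\sqrt T[f(\widehat h_T)-f(h_0)]/\sigma_T\to_dG+(\delta/\pi_0)^{1/2}J.$$
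The limit has a positive fourth cumulant, so it is not normal. By the convergence of types theorem, no rescaling has a standard normal limit. Fatou's lemma gives $\limsup_T\|v_T^*\|_{sd}^2/\sigma_T^2\ge1+\delta/\pi_0$.

*Step 8: case (ii).* Let $f(h)=\int_0^1v^*h$ with $v^*=\sum_{l\ge1}2^{-l}\sqrt{k_l}\,1_{A_l}\in L^2[0,1]$. This functional is regular. Condition (L) holds because $g_T$ converges in $L^2$.

The sieve representer equals $v^*$ outside the first cell. On that cell it equals $\gamma_i\sqrt{k_i}$ for some $\gamma_i\ge2^{-i-1}$. By the sign property, the variables $Y_tv^*(X_t)1\{X_t\ge1/k_i\}$ are uncorrelated at lags of $N_{i-1}$ or more. Along $T_i$ it follows that
$$\sqrt T[f(\widehat h_T)-f(h_0)]=\gamma_iU_i+O_p(N_{i-1}^{1/2}).$$
Since $\gamma_i^2N_i/n_i\ge2^{i-2}N_{i-1}$, (B.2) shows that the left side divided by $\gamma_i(\delta N_i/n_i)^{1/2}$ converges in law to $J$. This limit is nondegenerate and integer valued. The convergence of types theorem again excludes a standard normal limit. ■

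**Proof of Theorem 5.1.** We drop the subscript on $k_T$ and $\zeta_T$. Here $v_T^*=F'P$ and $\sigma_T\asymp\|v_T^*\|=|F|$, so Assumption 3.2(i) holds. Put $a=F/|F|$.

Since $E(a'P_t)^4\le\zeta^2$, the expectation in (L) is at most
$$E[e^2w_T^21\{|e|>m\}]+Cm^4\zeta^2/(\delta^2T).$$
By Assumption 3.3(i), the first term tends to zero as $m\to\infty$, uniformly in $T$. So (L) and (A.10) hold.

Write $\alpha_{0,T}=\beta'P$, $\widehat\alpha_T=\widehat\beta'P$ and $b_t=(\alpha_0-\alpha_{0,T})(X_t)$. For continuous $\phi$, define the centered sums
$$\Xi_\phi=\frac1T\sum_t\phi(t/T)(P_tP_t'-I),\qquad W_\phi=\frac1{\sqrt T}\sum_t\phi(t/T)P_t(e_t+b_t).$$
Apply (3.3) to each coordinate, and use $E|P_t|^4\le k\zeta^2$. With $\|\cdot\|_F$ the Frobenius norm,
$$E\|\Xi_\phi\|_F^2\le Ck\zeta^2/T,\qquad E|\Xi_\phi a|^2\le C\zeta^2/T,\qquad E|W_\phi|^2\le Ck.\tag{B.3}$$
The same inequality and $\|b_t\|_\infty\to0$ give $a'W_\phi=(\sigma_T/|F|)S_T(\phi)+o_p(1)$.

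Thus $\widehat R=I+\Xi_1$ is invertible with probability approaching one. The vector $\widehat a\equiv\widehat R^{-1}a=a-\widehat R^{-1}\Xi_1a$ satisfies $|\widehat a-a|=O_p(\zeta/\sqrt T)$. Consequently
$$\widehat a'W_\phi=(\sigma_T/|F|)S_T(\phi)+o_p(1).\tag{B.4}$$

*Part (i).* We have $\sqrt T(\widehat\beta-\beta)=\widehat R^{-1}W_1$. By Assumption 5.1(iii), $\sqrt T[f(\widehat\alpha_T)-f(\alpha_0)]/|F|=\widehat a'W_1+o(1)$. So (B.1) holds, and (3.4) follows from (A.10).

*Part (ii).* Let $\phi=\phi_m$ and $\bar\phi=T^{-1}\sum_t\phi(t/T)=o(1)$. Then
$$\frac1{|F|\sqrt T}\sum_t\phi(t/T)\widehat\Delta_t=\widehat a'W_\phi-\widehat a'\Xi_\phi\widehat R^{-1}W_1-\bar\phi\,\widehat a'\widehat R^{-1}W_1.$$
By (B.3), the second term is $O_p(\zeta\sqrt{k/T})$. The third is $o_p(1)$, because $\widehat a'\widehat R^{-1}W_1=\widehat a'W_1+o_p(1)=O_p(1)$. Hence the left side has the expansion (B.4).

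By (A.10) and the Cramér–Wold device,
$$(1+2\Lambda_T)^{-1/2}\big(S_T(1),S_T(\phi_1),\dots,S_T(\phi_M)\big)\to_dN(0,I_{M+1}).$$
The continuous mapping theorem gives the $t(M)$ limit.

*Part (iii).* We have
$$\widehat\Delta_t/|F|-a'P_te_t=(\widehat a-a)'P_te_t+\widehat a'P_tb_t-(\widehat a'P_t)P_t'(\widehat\beta-\beta).$$
The first two terms have sample mean squares $O_p(k\zeta^2/T)$ and $o_p(1)$. The sample mean square of the third is at most
$$2|\widehat\beta-\beta|^2\,\frac1T\sum_t\big[(a'P_t)^2|P_t|^2+|\widehat a-a|^2|P_t|^4\big]=O_p(k\zeta^2/T).$$
By (4.1) and part (i), it remains to show that $T^{-1}\sum_{t\le T-j}g_T(Z_t)g_T(Z_{t+j})-\rho_T(j)\to_p0$ for $0\le j\le p$.

Let $\bar g_t=g_T(Z_t)1\{|g_T(Z_t)|\le\delta\sqrt T\}$. By (L), replacing $g_T(Z_t)$ by $\bar g_t$ changes the average by $o(1)$ in $L^1$. The product $\bar g_t\bar g_{t+j}$ is bounded by $\delta\sqrt T|g_T(Z_t)|$ and also by $\delta\sqrt T|g_T(Z_{t+j})|$.

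For products more than $j$ dates apart, apply (3.3) with $L=1$, $U_{s+j}=\bar g_s\bar g_{s+j}$ and $V_t=\bar g_t\bar g_{t+j}$. For the others use the Cauchy–Schwarz inequality. The truncated average then has variance at most $C\delta^2$. Since $\delta$ is arbitrary, the proof is complete. ■
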